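\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\mb}{\mathbf}
\newcommand{\ep}{\varepsilon}
\newcommand{\lc}{\operatorname{lc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\Large Stable and unstable matrix pencils for reconstruction of short exponential and cosine sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

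\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
We prove that the classical SVD-based matrix pencil method removes Gaussian white noise from every short sum of undamped exponentials. Let $N\ge128M^2$ samples of an $M$-term sum be given with noise of level $s$. If the SVD is truncated at a gap of the singular values, a suitable polynomial factor above the noise, then with probability $0.99$ the Euclidean error of the fitted signal, taken over all $N$ samples, is at most $(M\log N)^c\,s$ with an absolute constant $c$. Nothing is assumed about the distances between the frequencies or the sizes of the coefficients. We also show that stability of the fit is easily lost. For clustered low frequencies and $N=8M^2$, the first-order noise amplification of the Toeplitz$+$Hankel ESPRIT algorithm for cosine sums of Derevianko, Plonka and Razavi, with $N/2$ columns, is exponential in $M$. After one column of its data matrix is divided by $\sqrt2$, this amplification is polynomial in $N$ for all frequencies.
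\end{abstract}

\section{Introduction}

This paper concerns short exponential sums
\begin{equation}\label{exp}
f_k=\sum_{j=1}^M\gamma_jz_j^k,\qquad k=0,\ldots,N-1,
\end{equation}
with $\gamma_j\in\mathbb C$ and pairwise distinct nodes $z_j$ on the unit circle $\T$, and real cosine sums
\begin{equation}\label{cos}
f_k=\sum_{j=1}^M\gamma_j\cos\big((k+\tfrac12)\theta_j\big),\qquad k=0,\ldots,N-1,
\end{equation}
which have the form \eqref{exp} with at most $2M$ terms. The data are $y_k=f_k+e_k$. One usually computes nodes from a matrix pencil that has been truncated by an SVD, and then coefficients by least squares \cite{JP,RK,HS90}. We ask how far the resulting signal $\tilde{\mb f}$ is from $\mb f=(f_k)$.
\begin{description}
\item{1.} Is the error comparable to the noise level for \emph{every} sum \eqref{exp}, however close the nodes and however small or large the coefficients?
\item{2.} Is the fit stable if the Hankel pencil is replaced by the real Toeplitz$+$Hankel pencil designed for \eqref{cos}?
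\end{description}

Both questions arise from the work of Derevianko, Plonka and Razavi \cite{DPR}. They ask for stable recovery of a cosine sum from noisy values, and they propose an ESPRIT algorithm with Toeplitz$+$Hankel matrices and ESPIRA algorithms based on rational approximation. Related pencils appear in \cite{CL}. The behaviour under noise is examined in \cite{DPR} by experiments. In the noisy example there, the relative frequency error of ESPRIT is above $5$ on average, while the relative error of the function is below $0.2$.

The existing theory of these methods bounds the errors of the nodes. See \cite{Moi,AB,DELZ} for separated nodes and \cite{LLF,HL} for separated clumps. In particular, Huang and Liu \cite{HL} show that ESPRIT attains the minimax order of \cite{BGY}, with constants exponential in the clump size, when the noise is small enough for all nodes to be resolved. Such bounds say nothing about unresolved nodes. Even for resolved clusters, a good fit requires cancellation between the errors of different nodes. Cancellations of this kind were found for Prony's method by Katz, Diab and Batenkov \cite{KDB}.

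Bounds for the signal error are known for other estimators. Atomic norm denoising is nearly minimax for separated nodes \cite{TBR}. The adaptive filters of \cite{HJNO,Ost} need no separation and have much smaller exponents than ours, but they require convex optimization and do not return a short exponential sum. In a different sampling model, the algorithms of \cite{CKPS,LLM} return more than $M$ terms, and the algorithm in \cite[Corollary 8.6]{CCSW} returns $M$ terms in time exponential in $M$.

Our main result, Theorem \ref{main}, answers the first question for the matrix pencil method of \cite{JP,HS90}. Let $N\ge128M^2$ be even, let the noise be white and Gaussian of level $s$, and put $\lambda=M\log(N/\delta)$. If the SVD is cut at a gap between $\tau$ and $2\tau$, where $\tau=\lambda^{c_1}s\sqrt N$, then with probability $1-\delta$ the method returns at most $M$ nodes and
\begin{equation}\label{intro}
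\Big(\frac1N\sum_{k=0}^{N-1}|\tilde f_k-f_k|^2\Big)^{1/2}\le\frac{\lambda^{c}}{\delta}\,\frac{s}{\sqrt N}.
\end{equation}
The constants $c,c_1$ are absolute. They are large, and we do not compute them. Even for known frequencies the minimax error is of order $s\sqrt{M/N}$. For fixed $\delta$, the bound \eqref{intro} is therefore optimal up to a polynomial in $M$ and $\log N$. We know of no earlier bound for this method that is uniform over all sums \eqref{exp}.

Section 2 describes the method and its singular subspaces. In Section 3 we express the error through rational approximation of DFT data, which is the point of view of ESPIRA \cite{DPP,DPR}. The pencil can be extremely close to singular along arcs of $\T$. We show that, with high probability, all discarded singular vectors are correspondingly small there.

Section 4 answers the second question to first order in the noise. With the window length $N/2$ used in \cite{DPR}, the ESPRIT algorithm for cosine sums can amplify noise exponentially in $M$ (Theorem \ref{unstable}). Dividing the first column of its matrix by $\sqrt2$ reduces the amplification to at most $3N^7$ (Theorem \ref{stable}).

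Throughout, $N=2n$. Vectors and matrices are bold and carry the Euclidean and the spectral norm. The letters $c,C$ denote positive absolute constants that may change from line to line. The norms $\|\cdot\|_r$ and the inner product $\ip vw=\int v\bar w$ of functions on $\T$ refer to normalized arc length.

\section{The matrix pencil method for exponential sums}

\subsection{The algorithm and its polynomial form}

Algorithm \ref{alg} is the classical method. Our only specification concerns the numerical rank, which is taken at a gap of the singular values.

\begin{algorithm}[ht]\caption{Matrix pencil method with truncated SVD}\label{alg}
\small\textbf{Input:} $\mb y=(y_k)_{k=0}^{N-1}$ and a threshold $\tau>0$.
\begin{enumerate}
\item Form $\mb H=(y_{i+j})_{i,j=0}^{n-1}$ and $\mb H'=(y_{i+j+1})_{i,j=0}^{n-1}$. Compute the SVD of $\mb H$, with singular values $\sigma_1\ge\sigma_2\ge\ldots$. Take the longest open subinterval of $[\tau,2\tau]$ that contains no $\sigma_i$ (the lowest one in case of a tie). Let $m$ be the number of singular values above it.
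\item With the truncated SVD $\mb U_m\mb\Sigma_m\mb V_m^*$, compute the eigenvalues $\tilde z_1,\ldots,\tilde z_m$ of $\mb\Sigma_m^{-1}\mb U_m^*\mb H'\mb V_m$.
\item Let $\tilde{\mb f}$ be the least squares fit to $\mb y$ by an exponential sum with these nodes. More precisely, project $\mb y$ onto the solution space of the recurrence with characteristic polynomial $\prod_j(z-\tilde z_j)$. For $m=0$ put $\tilde{\mb f}=\mb0$.
\end{enumerate}
\textbf{Output:} $m$, the nodes $\tilde z_j$, and $\tilde{\mb f}$.
\end{algorithm}

In Sections 2 and 3, $\mb f$ has the form \eqref{exp}, $N\ge128M^2$, $s>0$ and $0<\delta<\frac12$. We put
\begin{equation}\label{par}
\lambda=M\log(N/\delta),\qquad \ep=C_0s\sqrt{N\log(N/\delta)},\qquad \tau=\kappa s\sqrt N,\quad\kappa\ge\lambda^{c_1}.
\end{equation}
The absolute constant $C_0$ is fixed in the proof of Theorem \ref{main}. We write $A\lesssim B$ if $A\le\lambda^cB$ for an absolute constant $c$. Since $\lambda\ge2$, this notation also absorbs constant factors. The constant $c_1$ is chosen last, and no exponent hidden in $\lesssim$ depends on it. Thus any quantity that is $\lesssim\ep/\tau$ may be assumed to be smaller than any prescribed negative power of $\lambda$.

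Let $\cP$ be the space of polynomials of degree less than $n$, and let $\lc(v)$ be the coefficient of $z^{n-1}$ in $v\in\cP$. Each coefficient of $v$ is bounded by $\|v\|_1$. Hence $\|v\|_2\le\sqrt n\|v\|_1$, and also $\|v\|_\infty\le\sqrt n\|v\|_2$. The orthogonal projection onto $\cP$ has norm at most $C\log n$ on $L^1$ and $L^\infty$.

Define linear functionals by $\Lambda_y(z^k)=y_k$, and likewise for other data vectors. We include $k=-1$ by taking $f_{-1}$ from \eqref{exp} and $e_{-1}=0$. Then $\Lambda_f(F)=\sum_j\gamma_jF(z_j)$, and $\Lambda_e(F)=\int\hat eF$ with $\hat e(z)=\sum_ke_kz^{-k}$. The antilinear Hankel operator $\cH=\cH_y=\cH_f+\cH_e$ on $\cP$ is given by
\[
\ip v{\cH w}=\Lambda_y(vw),\qquad v,w\in\cP.
\]
It is self-adjoint for the real inner product $\operatorname{Re}\ip\cdot\cdot$. As $\cH_ew$ is the projection of $\overline{\hat ew}$ onto $\cP$,
\begin{equation}\label{He}
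\|\cH_ew\|_2\le\|\hat e\|_\infty\|w\|_2,\qquad \|\cH_ew\|_r\lesssim\|\hat e\|_\infty\|w\|_r\quad(r=1,\infty).
\end{equation}
The Takagi factorization of the symmetric matrix $\mb H$ yields an orthonormal basis $u_1,\ldots,u_n$ of $\cP$ with $\cH u_i=\sigma_iu_i$. If $\sigma_m>\sigma_{m+1}$, the nodes in step 2 do not depend on the choice of the SVD. They are the zeros of $\det\mb P(x)$, where
\begin{equation}\label{pencil}
\mb P(x)=\Lambda_y\big((x-z)\mb u\mb u^T\big),\qquad\mb u=(u_1,\ldots,u_m)^T.
\end{equation}

\subsection{The signal space}

\begin{lemma}\label{weak}
Let $\mb X$ be an $m\times m$ matrix with $\|\mb X\|\le1$. For $K>0$, the set of $x\in\T$ with $\|(x-\mb X)^{-1}\|>K$ has measure at most $Cm^3/K$. Moreover, there is $\alpha\in\T$ with
\[
\sum_{x^N=\alpha^2}\|(x-\mb X)^{-1}\|^2\le Cm^6N^2.
\]
\end{lemma}

\begin{proof}
For a unit vector $\mb a$, the function $\mb a^*(\mb I-\zeta\mb X)^{-1}\mb a$ has positive real part for $|\zeta|<1$ and equals $1$ at $0$. By Kolmogorov's inequality \cite[Ch.~III]{Gar}, its boundary values exceed $K$ in modulus on a set of measure at most $C/K$. Polarization and a union bound over the entries give the first claim.

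Now choose $\alpha$ uniformly at random and let $K=C'm^3N$ with a large constant $C'$. With probability at least $2/3$, all $N$ resolvent norms are at most $K$. The sum of their squares, each truncated at $K^2$, has expectation at most $2Cm^3KN$. Markov's inequality gives the second claim.
\end{proof}

We use the following lemma of Hal\'asz, see \cite{Tur} and, for the sharp constant, \cite{LSV}. For each $\ell\ge1$ there is a polynomial $h$ of degree at most $\ell$ with $h(0)=1$, $h(1)=0$ and $|h|\le\exp(2/\ell)$ on the closed unit disk.

\begin{lemma}\label{signal}
Let $q$ have degree $\mu\ge1$, and let its zeros $\zeta$ satisfy $|\log|\zeta||\le R/n$. Assume $\beta:=4\sqrt{\mu(\mu+R)/n}\le\frac12$. Let $\cN$ consist of the multiples of $q$ in $\cP$, let $S=\cP\ominus\cN$, and let $Q_0$ be the orthogonal projection of $L^2$ onto $S$.
\begin{enumerate}
\item[(a)] $\cN$ contains polynomials $1-\pi_0$ and $z^{n-1}-\pi_1$ with $\pi_0(0)=0$, $\lc(\pi_1)=0$ and $\|\pi_0\|_2,\|\pi_1\|_2\le\beta$.
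\item[(b)] We have $\|Q_01\|_2\le\beta$. Every $\varphi\in S$ satisfies
\[
z\varphi=Q_0(z\varphi)+\lc(\varphi)z^n+a(1-Q_01)\quad\text{with}\quad|\lc(\varphi)|,\,|a|\le2\beta\|\varphi\|_2.
\]
\item[(c)] Every $\varphi\in S$ satisfies $\|\varphi\|_1\le C\mu^4(\mu+R)\,n^{-1/2}\log n\;\|\varphi\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Take $\ell=\lfloor(n-1)/\mu\rfloor\ge n/(2\mu)$. To a zero $\zeta$ of $q$ assign the polynomial $h(z/\zeta)$ if $|\zeta|\ge1$, and $h(\bar\zeta z)(1-z/\zeta)/(1-\bar\zeta z)$ otherwise. The product of these polynomials lies in $\cN$ and has constant term $1$. Its squared modulus on $\T$ is at most $\exp(4\mu/\ell+2\mu R/n)\le1+\beta^2$. Parseval's identity gives $\pi_0$. Applying this to the reciprocal zeros and reversing the coefficients gives $\pi_1$.

2. By (a), $Q_01=Q_0\pi_0$ and $\lc(\varphi)=\ip\varphi{\pi_1}$. If $v\in\cN$ and $v(0)=0$, then $v/z\in\cN$, so $\ip{z\varphi}v=0$. Hence the component of $z\varphi$ in $\cN$ is a multiple of $1-Q_01$. Comparing constant terms gives $\ip{z\varphi}{Q_01}+a(1-\|Q_01\|_2^2)=0$, and (b) follows.

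3. Let $\boldsymbol\varphi$ be the column of an orthonormal basis of $S$, and let $\mb X=(\ip{z\varphi_i}{\varphi_j})$. By (b), $\|(z-\mb X)\boldsymbol\varphi(z)\|\le C\sqrt n\beta^2$ on $\T$. Also $\|\boldsymbol\varphi(z)\|\le\sqrt n$, and $n\beta^2\ge1$. Therefore
\[
\|\boldsymbol\varphi(z)\|\le C\sqrt n\beta^2\min\{n,\|(z-\mb X)^{-1}\|\}.
\]
By Lemma \ref{weak}, the integral of the minimum is at most $C\mu^3\log n$.
\end{proof}

In the rest of Sections 2 and 3, $\cN$, $S$ and $Q_0$ refer to $q=\prod_j(z-z_j)$ and $R=0$. The range of $\cH_f$ lies in $S$. By (c) and $\|\varphi\|_2^2\le\|\varphi\|_1\|\varphi\|_\infty$,
\begin{equation}\label{equiv}
\sqrt n\,\|\varphi\|_1\lesssim\|\varphi\|_2\lesssim n^{-1/2}\|\varphi\|_\infty,\qquad\varphi\in S.
\end{equation}
Put $\pi_+=z\pi_1$ and $\pi_-=\pi_0/z$, both in $\cP$. The functions $p_+=z^n-\pi_+$ and $p_-=z^{-1}-\pi_-$ vanish at all nodes, and
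\begin{equation}\label{pred}
\|\pi_\pm\|_2\lesssim n^{-1/2},\qquad\|\pi_\pm\|_\infty,\ \|p_\pm\|_\infty\lesssim1.
\end{equation}

\subsection{The computed singular subspace}

Assume $\|\hat e\|_\infty\le\ep$. Then $\sigma_{M+1}\le\ep$. We call $m$ \emph{admissible} if, with $\sigma_0=\infty$,
\begin{equation}\label{adm}
\sigma_m\ge\tau/2,\qquad\sigma_{m+1}\le3\tau,\qquad\sigma_m-\sigma_{m+1}\ge\tau/(4M).
\end{equation}
This implies $m\le M$. Put $W=\operatorname{span}\{u_1,\ldots,u_m\}$ and $W^\perp=\cP\ominus W$. Let $Q$ and $Q^\perp$ be the orthogonal projections of $L^2$ onto these spaces. Then $\Lambda_y(vw)=0$ for $v\in W^\perp$ and $w\in W$. Part of the signal may have been discarded, so $W$ need not be a perturbation of $S$. It nevertheless has similar properties.

\begin{lemma}\label{sub}
Let $\|\hat e\|_\infty\le\ep$, let $m$ be admissible, and let $w\in W$, $v\in W^\perp$ and $i\le m$.
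\begin{enumerate}
\item[(a)] $\|w\|_1\lesssim n^{-1/2}\|w\|_2$ and $\|w-Q_0w\|_1\lesssim(\ep/\tau)n^{-1/2}\|w\|_2$. The norms of $Q_0$, $Q$ and $Q^\perp$ on $L^1$ and $L^\infty$ are $\lesssim1$.
\item[(b)] $\|\cH v\|_r\lesssim\tau\|v\|_r$ and $\sigma_i\|v\|_r\lesssim\|(\sigma_i-\cH)v\|_r$ for $r=1,2,\infty$.
\item[(c)] $|\Lambda_y(z^nu_i)|\lesssim\sigma_in^{-1/2}$ and $\|Q^\perp(z^{\pm1}w)\|_\infty\lesssim n^{-1/2}\|w\|_2$.
\item[(d)] $|\Lambda_y(zvw)|\lesssim n^{-1/2}\|w\|_2\big(\tau n^{-1/2}\|v\|_2+\ep\|v\|_1\big)\lesssim\tau n^{-1/2}\|w\|_2\|v\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $\sigma_iu_i=\cH_fu_i+\cH_eu_i$, where $\cH_fu_i\in S$ has $L^2$ norm at most $\sigma_i+\ep$. By \eqref{He} and \eqref{equiv},
\[
\|u_i\|_1\lesssim n^{-1/2}+(\ep/\tau)\|u_i\|_1,
\]
and the last term can be absorbed. The kernels of $Q$ and $Q_0$ are thus sums of at most $M$ terms $\varphi(z)\overline{\varphi(\zeta)}$ with $\|\varphi\|_1\|\varphi\|_\infty\lesssim1$. This bounds the three projections. The identity $(I-Q_0)u_i=\sigma_i^{-1}(I-Q_0)\cH_eu_i$ completes the proof of (a).

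2. By \eqref{adm}, $\sigma_i-\sigma_{m+1}\ge\sigma_i/(16M)$, which gives (b) for $r=2$. Next,
\[
\|\cH_fv\|_1\lesssim n^{-1/2}\|\cH_fv\|_2\lesssim\tau n^{-1/2}\|v\|_2\le\tau\|v\|_1,
\]
so $\|\cH v\|_1\lesssim\tau\|v\|_1$. Let $v'=(\sigma_i-\cH)v$. Since $\tau\|v\|_2\lesssim\|v'\|_2$, the same chain gives $\|\cH_fv\|_1\lesssim\|v'\|_1$. In $\sigma_iv=v'+\cH_fv+\cH_ev$ we absorb the last term and obtain (b) for $r=1$. The real-linear operators $\cH Q^\perp$ and $(\sigma_i-\cH|_{W^\perp})^{-1}Q^\perp$ are self-adjoint on $L^2$, so the case $r=\infty$ follows by duality.

3. For $\varphi\in\cP$ we have $\Lambda_f(p_+\varphi)=0$, and hence
\begin{equation}\label{zn}
\Lambda_y(z^n\varphi)=\ip{\pi_+}{\cH\varphi}+\Lambda_e(p_+\varphi).
\end{equation}
It follows that $|\Lambda_y(z^nu_i)|\lesssim\sigma_in^{-1/2}$ and $|\Lambda_y(z^nv)|\lesssim\tau\|v\|_1$. Put $\rho_\pm=Q^\perp(z^{\pm1}u_i)$. Attaching the factor $z$ first to $u_i$ and then to $v$, we find
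\[
\Lambda_y(zvu_i)=\ip v{\cH\rho_+}+\lc(u_i)\Lambda_y(z^nv)=\sigma_i\ip v{\rho_-}+\lc(v)\Lambda_y(z^nu_i).
\]
Thus $|\ip v{\sigma_i\rho_--\cH\rho_+}|\lesssim\sigma_in^{-1/2}\|v\|_1$ for all $v\in W^\perp$. As $Q^\perp$ is bounded on $L^1$, this gives the first of the estimates
\[
\|\sigma_i\rho_--\cH\rho_+\|_\infty\lesssim\sigma_in^{-1/2},\qquad\|\sigma_i\rho_+-\cH\rho_-\|_\infty\lesssim\sigma_in^{-1/2}.
\]
The second follows in the same way from $\Lambda_y(z^{-1}vu_i)$, using $\pi_-$, $p_-$ and constant terms in place of $\pi_+$, $p_+$ and $\lc$. Since $\cH$ is antilinear, the two estimates bound $(\sigma_i-\cH)(\rho_++\rho_-)$ and $(\sigma_i-\cH)(\mathrm i\rho_+-\mathrm i\rho_-)$. Now (b) gives (c).

4. Put $\rho=Q^\perp(zw+\lc(w)\pi_+)$, so that $\|\rho\|_\infty\lesssim n^{-1/2}\|w\|_2$. By \eqref{zn},
\[
\Lambda_y(zvw)=\ip v{\cH_f\rho}+\Lambda_e(v\rho)+\lc(w)\Lambda_e(p_+v).
\]
By (b), \eqref{He} and \eqref{equiv}, $\|\cH_f\rho\|_2\lesssim n^{-1/2}\|\cH_f\rho\|_\infty\lesssim\tau n^{-1/2}\|\rho\|_\infty$. This proves (d).
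\end{proof}

\section{Error analysis by rational approximation}

\subsection{A deterministic error bound}

We keep the assumptions of Lemma \ref{sub}. Let $\mb u$ be the column of any orthonormal basis of $W$, and write
\begin{equation}\label{shift}
z\mb u=\mb X\mb u+\mb bz^n+\boldsymbol\rho,\qquad\mb B=\Lambda_y(\mb u\mb u^T),\qquad\mb c=\mb B^{-1}\Lambda_y(z^n\mb u),
\end{equation}
where the entries of $\boldsymbol\rho$ lie in $W^\perp$. The following norms do not depend on the basis, and Lemma \ref{sub} gives
\begin{equation}\label{sizes}
\|\mb X\|\le1,\qquad\|\mb B^{-1}\|\le2/\tau,\qquad\|\mb b\|,\ \|\mb c\|,\ \|\mb B^{-1}\Lambda_y(\mb u)\|,\ \max_{\T}\|\boldsymbol\rho\|\lesssim n^{-1/2}.
\end{equation}
Put $\mb A=\mb X+\mb b\mb c^T$. The pencil \eqref{pencil} is symmetric, so it has the two forms
\begin{equation}\label{two}
\mb P(x)=(x-\mb A)\mb B=\mb B(x-\mb A^T).
\end{equation}
For $x\in\T$ outside the spectrum of $\mb X$ define
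\[
\mb G=(x-\mb X)^{-1},\quad\Gamma(x)=\frac{\|\mb G\|}n,\quad\mb w=\mb G\mb b,\quad d=1-\mb c^T\mb w,\quad\nu=\mb b^T\mb B^{-1}\mb w.
\]
The numbers $\Gamma,d,\nu$ are also independent of the basis. The first form in \eqref{two} gives the first identity below, and the second form then gives the other:
\begin{equation}\label{key}
\mb P(x)\mb B^{-1}\mb w=d\,\mb b,\qquad\mb B^{-1}\mb w=\mb G^T(\nu\mb c+d\,\mb B^{-1}\mb b).
\end{equation}
If $d=\nu=0$, then $\mb w=\mb0$ and so $d=1$, a contradiction. We may therefore define
\[
t(x)=d/\nu\in\mathbb C\cup\{\infty\}.
\]
This is the amount that must be added to the last sample $y_{N-1}$ to make $x$ a computed node.

For clustered nodes, $d$ can be extremely small and $\mb P(x)^{-1}\mb B$ extremely large. The next lemma provides the compensating small factor.

\begin{lemma}\label{small}
If $\Gamma(x)\le CM^3$, then $|\varphi(x)|\lesssim(|d|+\tau|\nu|)\,\|\varphi\|_\infty$ for every $\varphi\in W^\perp$.
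\end{lemma}

\begin{proof}
Let $U=\mb u^T\mb B^{-1}\mb w$. By \eqref{sizes} and \eqref{key}, $\|U\|_2\lesssim\sqrt n\,(|\nu|+|d|/\tau)$. For a polynomial $F$ of degree at most $n$, with coefficient $F_n$ at $z^n$, put
\[
L(F)=\Lambda_y(FU)+dF_n.
\]
Then $L(z^n)=1$ and $L$ vanishes on $W^\perp$. By \eqref{key} it also vanishes on $(x-z)W$. Lemma \ref{sub}(d) gives
\[
|L(zv)|\lesssim(|d|+\tau|\nu|)\|v\|_1,\qquad v\in W^\perp.
\]
Write $\varphi(z)-\varphi(x)(z/x)^n=(x-z)\psi(z)$ with $\psi\in\cP$. By Bernstein's inequality, $|\psi(z)|\le2\|\varphi\|_\infty\min\{n,|z-x|^{-1}\}$ on $\T$. Hence $\|Q^\perp\psi\|_1\lesssim\|\varphi\|_\infty$. Applying $L$ to the definition of $\psi$ yields $x^{-n}\varphi(x)=L(zQ^\perp\psi)$, which proves the claim.
\end{proof}

\begin{theorem}\label{det}
Let $\|\hat e\|_\infty\le\ep$ and let $m$ be admissible. Suppose that, for some $\alpha\in\T$,
\begin{equation}\label{grid}
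\sum_{x^N=\alpha^2}\Gamma(x)^2\le CM^6,
\end{equation}
and that $t_*:=\min_{x^N=\alpha^2}|t(x)|>0$. For $m=0$ read $\Gamma=0$ and $t_*=\infty$. Then steps 2 and 3 of Algorithm \ref{alg}, performed with this $m$, give
\[
\|\tilde{\mb f}-\mb f\|\lesssim\frac\tau{\sqrt n}\Big(1+\frac\tau{t_*}\Big),\qquad\big||\tilde z_j|-1\big|\lesssim\frac1n.
\]
\end{theorem}

\begin{proof}
1. We first construct a good signal in the space $\cV$ onto which step 3 projects. Put
\[
\Omega_\pm=z^n/\alpha\pm1,\qquad\Omega=\Omega_-\Omega_+,\qquad\mb h_\pm=\Lambda_y(\Omega_\pm\mb u).
\]
By \eqref{sizes}, $\|\mb B^{-1}\mb h_\pm\|\lesssim n^{-1/2}$. At the zeros $x$ of $\Omega$ we have $\det(x-\mb A)=d\det(x-\mb X)\ne0$. Hence
\[
g_k=\mb h_-^T\mb B^{-1}\mb A^k\,\Omega(\mb A)^{-1}\mb h_+,\qquad k=0,\ldots,N-1,
\]
is defined, and $\mb g\in\cV$ by the Cayley--Hamilton theorem. The $N$ polynomials $\Omega/(z-x)$ are orthogonal and have squared norm $N$. Therefore
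\begin{equation}\label{parseval}
\|\mb g-\mb f\|^2=\frac1N\sum_{x^N=\alpha^2}|E(x)|^2,\qquad E(x)=-\mb h_-^T\mb P(x)^{-1}\mb h_+-\Lambda_f\Big(\frac\Omega{z-x}\Big).
\end{equation}
Thus $E$ is the error of a rational approximation to the modulated DFT of $\mb f$.

2. Let $x^n=\alpha$. The case $x^n=-\alpha$ is the same with $\Omega_+$ and $\Omega_-$ exchanged, because $\mb P$ is symmetric. The polynomial $k_x=\Omega_-/(z-x)$ is a unimodular multiple of the reproducing kernel of $\cP$ at $x$. Write $k_x=\mb a^T\mb u+v$ with $v=Q^\perp k_x$. Then $\mb h_-=-\mb P(x)\mb a+\Lambda_y(zv\mb u)$, and consequently
\begin{equation}\label{error}
E(x)=\Lambda_e(\Omega_+Qk_x)-\Lambda_f(\Omega_+Q^\perp k_x)-\Lambda_y(zv\mb u)^T\mb P(x)^{-1}\mb h_+.
\end{equation}
The first two terms are the values at $k_x$ of fixed linear functionals on $\cP$ of $L^2$ norm $\lesssim\tau n^{-1/2}$. For the first, this follows from Lemma \ref{sub}(a). For the second, note that $\Omega_+$ agrees at the nodes $z_j$ with $\pi_+/\alpha+Q_01\in\cP$, whose $L^2$ norm is $\lesssim n^{-1/2}$, and that $\cH_f$ has norm at most $3\tau+\ep$ on $W^\perp$. The $n$ polynomials $k_x$ are orthogonal with squared norm $n$. By Bessel's inequality, the squares of these two terms have sum $\lesssim\tau^2$.

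3. Each entry of $\Lambda_y(zv\mb u)$, as a functional of $v\in W^\perp$, is represented by some $\varphi\in W^\perp$. Lemma \ref{sub}(a) and (d) give $\|\varphi\|_\infty\lesssim\tau n^{-1/2}$. At $v=Q^\perp k_x$ the entry has modulus $|\varphi(x)|$. By Lemma \ref{small},
\[
\|\Lambda_y(zv\mb u)\|\lesssim\tau n^{-1/2}(|d|+\tau|\nu|).
\]
The Sherman--Morrison formula gives $\mb P(x)^{-1}\mb B=\mb G^T(\mb I+\mb c\mb w^T/d)$. Since $\|\mb c\|\|\mb w\|\lesssim1$ and $|d|\lesssim1$, we obtain
\[
\|\mb P(x)^{-1}\mb h_+\|\lesssim\sqrt n\,\Gamma(x)/|d|.
\]
The last term of \eqref{error} is therefore $\lesssim\tau\Gamma(x)(1+\tau/t_*)$. By \eqref{grid} and \eqref{parseval}, $\|\mb g-\mb f\|\lesssim\tau n^{-1/2}(1+\tau/t_*)$.

4. Taking Gram matrices in \eqref{shift} shows $\|\mb I-\mb X\mb X^*\|\lesssim1/n$. Also $\|\mb A-\mb X\|\lesssim1/n$. Hence the eigenvalues $\tilde z_j$ of $\mb A$ satisfy $||\tilde z_j|-1|\lesssim1/n$.

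Let $\mb e_\cV$ be the projection of $\mb e$ onto $\cV$. Then $\|\tilde{\mb f}-\mb f\|\le\|\mb g-\mb f\|+\|\mb e_\cV\|$, and $\mb e_\cV=\mb0$ if $m=0$. If $m\ge1$ and $n\ge\lambda^c$ for a suitable absolute $c$, Lemma \ref{signal} applies to $\prod_j(z-\tilde z_j)$, with $N$ in place of $n$ and $R\lesssim1$. For a unit vector $\mb a\in\cV$, the polynomial $\sum_k\bar a_kz^k$ lies in the corresponding space $S$. Part (c) of that lemma gives $|\sum_ke_k\bar a_k|\lesssim\ep n^{-1/2}$, so $\|\mb e_\cV\|\lesssim\ep n^{-1/2}$. If $n<\lambda^c$, the same bound follows from $\|\mb e\|\le\ep$.
\end{proof}

\subsection{Perturbation of the last samples}

It remains to keep $t_*$ away from zero. Adding a number to $y_{N-1}$ subtracts it from every $t(x)$, so one can average over this sample. This resembles spectral averaging for rank-one perturbations \cite{SW}. However, one sample fluctuates only by about $s$, and we need $t_*$ to be nearly of order $s\sqrt n$. We therefore construct a perturbation of small Euclidean norm that has almost the same effect as a unit change of the last sample.

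Let $K=\lfloor n\lambda^{-c_3}\rfloor$, with an absolute constant $c_3\ge1$ chosen below. If $K+1\ge256M^2$, apply Lemma \ref{signal}(a) to the $2M$ points $z_j,\bar z_j$, with $K+1$ in place of $n$. Taking real parts of the coefficients, we obtain a real polynomial
\[
\sum_{i=1}^K\chi_{N-1-i}z^i
\]
that equals $1$ at all $z_j$ and has $L^2$ norm at most $8M/\sqrt{K+1}$. Set all other entries of $\boldsymbol\chi\in\mathbb R^N$ to zero. If $K+1<256M^2$, reset $K$ to $0$ and let $\boldsymbol\chi$ be the last unit vector.

The space $S$ is spanned by the polynomials $\sum_{k<n}\bar z_j^kz^k$. In both cases we therefore have
\begin{equation}\label{chi1}
\Lambda_\chi(z^n\varphi)=\lc(\varphi),\qquad\Lambda_\chi(\varphi)=0\qquad(\varphi\in S),
\end{equation}
as well as
\begin{equation}\label{chi2}
1\le\|\hat\chi\|_\infty\le\sum_k|\chi_k|\le8M,\qquad\|\boldsymbol\chi\|\le16M\lambda^{c_3/2}n^{-1/2}.
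\end{equation}
For $\varphi\in\cP$, the polynomial $\cH_\chi\varphi$ has at most $K$ nonzero coefficients, each bounded by $8M\|\varphi\|_1$. With \eqref{He} this gives
\begin{equation}\label{chi3}
\|\cH_\chi\varphi\|_2\lesssim\sqrt K\|\varphi\|_1,\qquad\|\cH_\chi\varphi\|_1\lesssim\|\varphi\|_1.
\end{equation}

\begin{lemma}\label{line}
Fix $\mb e'$, let $\mb e=\mb e'+\theta\boldsymbol\chi$, and let $J$ be the interval of all $\theta\in\mathbb R$ with $\|\hat e\|_\infty\le\ep$. Suppose that $J\ne\emptyset$ and that $m\ge1$ is admissible throughout $J$. Then there is $\alpha\in\T$ such that \eqref{grid} holds throughout $J$ and, for $0<\eta\le\ep$, the set $\{\theta\in J:t_*\le\eta\}$ has measure $\lesssim\eta$.
\end{lemma}

\begin{proof}
1. By \eqref{chi2}, $J$ has length at most $2\ep$. The gap in \eqref{adm} makes $Q$ a smooth function of $\theta$. We denote derivatives by dots. Differentiating $\cH Q=Q\cH$ on $\cP$ gives
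\[
(\sigma_i-\cH)\dot Qu_i=Q^\perp\cH_\chi u_i,\qquad\dot Qu_i\in W^\perp\qquad(i\le m).
\]
Lemma \ref{sub}(a), (b) and \eqref{chi3} imply, for $w\in W$,
\begin{equation}\label{Qdot}
\|\dot Qw\|_2\lesssim\tau^{-1}\sqrt{K/n}\,\|w\|_2,\qquad\|\dot Qw\|_1\lesssim\tau^{-1}n^{-1/2}\|w\|_2.
\end{equation}
Transport an orthonormal basis of $W$ by $\dot{\mb u}=\dot Q\mb u$. The entries of $\dot{\mb X}$ are then of the form $\ip{\dot Qw}{z^{-1}w'}+\ip{zw}{\dot Qw'}$ with unit vectors $w,w'\in W$. By Lemma \ref{sub}(c), $\|\dot{\mb X}\|\lesssim1/(n\tau)$. So $\mb X$ varies on $J$ by $\lesssim\ep/(n\tau)$.

Choose $\alpha$ by Lemma \ref{weak} at one point $\theta_0\in J$. By a Neumann series, each $\Gamma(x)$ with $x^N=\alpha^2$ stays within a factor $2$ of its value at $\theta_0$. This proves \eqref{grid}.

2. Fix such an $x$. We claim that $t=t(x)$ satisfies
\begin{equation}\label{slope}
|\dot t+1|\le\tfrac12\qquad\text{whenever }|t|\le5\ep.
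\end{equation}
At such a point put $\mb a=\mb B^{-1}\mb w/\nu$ and $Y=\mb a^T\mb u$. By \eqref{key},
\[
(\mb P(x)-t\mb b\mb b^T)\mb a=\mb0,\qquad\lc(Y)=\mb b^T\mb a=1,\qquad\mb a=\mb G^T(\mb c+t\mb B^{-1}\mb b).
\]
Thus $\|Y\|_2\lesssim\sqrt n$. By \eqref{shift},
\[
(x-z)Y=(\mb c+t\mb B^{-1}\mb b)^T\mb u-z^n-\mb a^T\boldsymbol\rho,
\]
so $\|(x-z)Y\|_\infty\lesssim1$. Now differentiate $\mb a^T(\mb P(x)-t\mb b\mb b^T)\mb a=0$. The terms containing $\dot{\mb a}$ vanish, and $\Lambda_y(Y\dot QY)=0$. We obtain
\begin{equation}\label{tdot}
\dot t=\Lambda_\chi\big((x-z)Y^2\big)-2\Lambda_y(zY\,\dot QY)-2t\lc(\dot QY).
\end{equation}
By Lemma \ref{sub}(d) and \eqref{Qdot}, the last two terms are $\lesssim\sqrt{K/n}+\ep/\tau$.

3. To evaluate the first term, write $Y=Y_0+Y_1$ with $Y_0=Q_0Y$. Then $Y_1\in\cN$ and $\|Y_1\|_1\lesssim\ep/\tau$. Since $zY_1-\lc(Y_1)p_+\in\cN$,
\[
Q_0\big((x-z)Y_0\big)=Q_0\big((x-z)Y\big)-\lc(Y_1)Q_0\pi_+.
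\]
By \eqref{equiv} and \eqref{pred}, this has $L^2$ norm $\lesssim n^{-1/2}$. Lemma \ref{signal}(b) now gives
\[
(x-z)Y_0=-\lc(Y_0)z^n-a+\varphi,\qquad|a|\lesssim1,\quad\varphi\in S,\quad\|\varphi\|_2\lesssim n^{-1/2}.
\]
In particular $\|(x-z)Y_0\|_\infty\lesssim1$. Hence $(x-z)(Y^2-Y_0^2)=Y_1\,(x-z)(Y+Y_0)$ has $L^1$ norm $\lesssim\ep/\tau$. By \eqref{chi1},
\[
\Lambda_\chi\big((x-z)Y_0^2\big)=-\lc(Y_0)^2+\ip\varphi{\cH_\chi Y_0}.
\]
Here $|\lc(Y_0)-1|\lesssim\ep/\tau$, and the last term is $\lesssim\sqrt{K/n}$ by \eqref{chi3}. Altogether,
\[
|\dot t+1|\lesssim\sqrt{K/n}+\ep/\tau,
\]
with an exponent independent of $c_3$ and $c_1$. Choosing these constants large proves \eqref{slope}.

4. Suppose that $|t(x)|\le\ep$ somewhere in $J$. By continuity and \eqref{slope}, $|t(x)|\le4\ep$ on all of $J$. Thus $\operatorname{Re}\dot t\le-\frac12$ on $J$, and $|t(x)|\le\eta$ on a set of length at most $4\eta$.

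Finally, \eqref{sizes} gives $|d-1|\lesssim\Gamma(x)$ and $\tau|\nu|\lesssim\Gamma(x)$. Hence $|t(x)|\le\ep$ forces $1\lesssim\Gamma(x)$, and then the same holds at $\theta_0$. By \eqref{grid}, the number of such grid points $x$ is $\lesssim1$.
\end{proof}

\subsection{Reconstruction from noisy data}

\begin{theorem}\label{main}
There are absolute constants $c_1,c_2$ with the following property. Let $\mb f$ be any sum \eqref{exp} with nodes on $\T$, let $N\ge128M^2$ be even, and let $0<\delta<\frac12$. Let the $\operatorname{Re}e_k$ be independent centered Gaussian variables of variance $s^2>0$, and let $\operatorname{Im}\mb e$ be either zero or an independent copy of $\operatorname{Re}\mb e$. Put $\lambda=M\log(N/\delta)$, and apply Algorithm \ref{alg} to $\mb y=\mb f+\mb e$ with $\tau=\kappa s\sqrt N$, where $\kappa\ge\lambda^{c_1}$. Then, with probability at least $1-\delta$,
\[
m\le M,\qquad\|\tilde{\mb f}-\mb f\|\le\frac{\lambda^{c_2}\kappa^2}\delta\,s,\qquad\big||\tilde z_j|-1\big|\le\frac{\lambda^{c_2}}N\quad(j\le m).
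\]
\end{theorem}

\begin{proof}
By Bernstein's inequality, $\|\hat e\|_\infty$ is at most twice the maximum of $|\hat e|$ over $8N$ equidistant points. Gaussian tail bounds therefore give $\|\hat e\|_\infty\le\ep$ with probability at least $1-\delta/2$, if $C_0$ in \eqref{par} is large enough.

Write $\mb e=\mb e'+\theta\boldsymbol\chi$ with $\theta=\boldsymbol\chi^T\operatorname{Re}\mb e/\|\boldsymbol\chi\|^2$. The variable $\theta$ is Gaussian and independent of $\mb e'$. By \eqref{chi2}, its density is at most $\|\boldsymbol\chi\|/s\lesssim1/(s\sqrt n)$. Fix $\mb e'$, and let $J$ be as in Lemma \ref{line}.

For $\theta\in J$, at most $M$ singular values reach $\tau$. So step 1 of the algorithm finds a gap of length at least $\tau/(M+1)$ and returns some $m\le M$. Along $J$ the singular values change by at most $2\ep$. Any $m$ that is returned somewhere in $J$ is therefore admissible throughout $J$.

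Apply Lemma \ref{line} to each such $m\ge1$, with $\eta=\delta s\sqrt n\,\lambda^{-c}$. For a large absolute $c$, the union of the exceptional sets has conditional probability at most $\delta/2$. For all other $\theta\in J$, Theorem \ref{det} gives the bound on the nodes and
\[
\|\tilde{\mb f}-\mb f\|\lesssim\frac\tau{\sqrt n}\Big(1+\frac\tau\eta\Big)\lesssim\frac{\kappa^2s}\delta.
\]
The event in the theorem is a Borel set that does not involve the choices of $\alpha$. Integration over $\mb e'$ completes the proof.
\end{proof}

The choice $\kappa=\lambda^{c_1}$ gives \eqref{intro}. The theorem also covers the method with prescribed order, provided that this order is visible in the singular values.

\begin{corollary}
In the setting of Theorem \ref{main}, suppose that the $M$-th singular value of $(f_{i+j})_{i,j=0}^{n-1}$ is at least $3\lambda^{c_1}s\sqrt N$. Then steps 2 and 3 of Algorithm \ref{alg} with $m=M$ give $\|\tilde{\mb f}-\mb f\|\le\lambda^{2c_1+c_2}s/\delta$ with probability at least $1-\delta$.
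\end{corollary}

\begin{proof}
Take $\kappa=\lambda^{c_1}$. On the event $\|\hat e\|_\infty\le\ep$ used above, $\sigma_M>2\tau$ and $\sigma_{M+1}<\tau$. Hence step 1 selects $m=M$.
\end{proof}

\begin{remark}
With $2M$ in place of $M$, Theorem \ref{main} applies to every cosine sum \eqref{cos} in real Gaussian noise. The output is then a real signal with at most $2M$ nodes close to $\T$. It need not have the form \eqref{cos}.
\end{remark}

\section{ESPRIT for cosine sums}

Our proof uses that multiplication by $z$ is an isometry for the inner product in which the SVD is taken. For cosine sums, the corresponding property is that multiplication by $x=\cos\theta$ is symmetric. The ESPRIT algorithm of \cite{DPR} violates this through the weight of a single column. We now determine the effect on the fit.

\subsection{Linearization}

In this section all data are real. Let $\mb f$ be a sum \eqref{cos} with $\gamma_j\ne0$ and distinct $\theta_j\in(0,\pi)$, and let $N=2n>2M$. Algorithm 1 of \cite{DPR}, with window length $n$ and known $M$, starts from
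\begin{equation}\label{TH}
\mb M=\tfrac12\big(y_{k+\ell}+y_{k-\ell}\big)_{k=-1,\ \ell=0}^{n,\ n-1},\qquad y_{-k-1}:=y_k.
\end{equation}
Let $\mb U^{(i)}$, $i=-1,0,1$, consist of the rows $i,\ldots,n-1+i$ of the $M$ leading left singular vectors. The eigenvalues of $\frac12(\mb U^{(0)})^\dagger(\mb U^{(-1)}+\mb U^{(1)})$ are the estimates of $x_j=\cos\theta_j$. Least squares then gives a cosine sum $\tilde{\mb f}$.

We allow the column $\ell=0$ of $\mb M$ to be multiplied by $\varrho>0$, so that $\varrho=1$ is the original algorithm. The map $\mb y\mapsto\tilde{\mb f}$ is smooth near $\mb f$. Let the \emph{amplification factor} $\mathfrak a_\varrho(\mb f)$ be the norm of its derivative at $\mb f$. For white noise of level $s$, the root mean square of the norm of the linearized error lies between $s\,\mathfrak a_\varrho$ and $s\sqrt{2M}\,\mathfrak a_\varrho$.

We use the Chebyshev polynomials $T_k(\cos\theta)=\cos k\theta$ and $V_k(\cos\theta)=\cos((k+\frac12)\theta)/\cos(\theta/2)$, and the probability measures
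\[
d\omega_T=\frac{dx}{\pi\sqrt{1-x^2}},\qquad d\omega_V=(1+x)\,d\omega_T
\]
on $[-1,1]$. The $V_k$ are orthonormal for $\omega_V$. We write $\|F\|$ for the norm in $L^2(\omega_V)$ and $\|F\|_\infty$ for the maximum on $[-1,1]$.

Now define $\Lambda_y(V_k)=y_k$. The entries of $\mb M$ are $\Lambda_y(V_kT_\ell)$, and $\Lambda_f(F)=\sum_j\hat\gamma_jF(x_j)$ with $\hat\gamma_j=\gamma_j\cos(\theta_j/2)$. Put $q=\prod_j(x-x_j)$. Let $\cN$ and $\cF$ be the spaces of multiples of $q$ of degree less than $n$ and less than $N$, respectively.

Among the polynomials of degree less than $n$ with values $\delta_{ij}$ at the $x_i$, let $\ell_j^V$ and $\ell_j^T$ have least norm in $L^2(\omega_V)$ and $L^2(\omega_T)$. Let $\ell_j^\varrho$ have least coefficient norm in the basis $\varrho T_0,T_1,\ldots,T_{n-1}$. Then $\ell_j^\varrho=\ell_j^T$ for $\varrho=1/\sqrt2$. For $F\in\cF$ define
\[
\Pi_\varrho F=\sum_{j=1}^MF'(x_j)\,(x-x_j)\,\ell_j^V\ell_j^\varrho.
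\]

\begin{lemma}\label{lin}
The norm of $\Pi_\varrho:\cF\to L^2(\omega_V)$ satisfies $\|\Pi_\varrho\|\le\mathfrak a_\varrho(\mb f)\le1+\|\Pi_\varrho\|$.
\end{lemma}

\begin{proof}
Let $\mb y=\mb f+h\mb e$ with $h\to0$. Regard the leading right singular vectors as polynomials in the basis $\varrho T_0,T_1,\ldots,T_{n-1}$. Their span has a basis $\tilde\ell_j=\ell_j^\varrho+O(h)$ with $\tilde\ell_j(x_i)=\delta_{ij}$. The computed nodes are the eigenvalues of $\mb Z_0^\dagger\mb Z_1$, where
\[
\mb Z_i=\big(\Lambda_y(x^iV_k\tilde\ell_j)\big)_{k=0,\,j=1}^{n-1,\,M}.
\]
With $\mb D=\operatorname{diag}(x_j)$ we have $\mb Z_0^\dagger\mb Z_1=\mb D+\mb Z_0^\dagger(\mb Z_1-\mb Z_0\mb D)$. The entries of $\mb Z_1-\mb Z_0\mb D$ are $h\Lambda_e((x-x_j)V_k\tilde\ell_j)$. At $h=0$, row $j$ of $\mb Z_0^\dagger$ is the coefficient vector of $\ell_j^V/\hat\gamma_j$. Hence the derivatives of the nodes satisfy
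\[
\hat\gamma_j\dot x_j=\Lambda_e\big((x-x_j)\ell_j^V\ell_j^\varrho\big),
\]
which is the analogue of the first-order formula in \cite{HS90}.

Let $\mb Q$ be the orthogonal projection onto $\cV=\operatorname{span}_j\{(V_k(x_j))_{k<N}\}$. The derivative of $\tilde{\mb f}$ is $\mb Q\mb e+(\mb I-\mb Q)\mb g$, where $g_k=\sum_j\hat\gamma_j\dot x_jV_k'(x_j)$. The space $\cV^\perp$ consists of the coefficient vectors of $\cF$, and $\Lambda_g(F)=\Lambda_e(\Pi_\varrho F)$ for $F\in\cF$. Taking suprema over unit $\mb e$ and $F$ proves the lemma.
\end{proof}

\subsection{Stability after rescaling one column}

For polynomials $R,F$ of degree less than $N$ put
\[
\cB(R,F)=\iint\frac{R(t)F(t')-R(t')F(t)}{t-t'}\,d\omega_V(t)\,d\omega_T(t').
\]
Since $\|V_k\|_\infty=2k+1$, we have $\|F\|_\infty\le2N^{3/2}\|F\|$. Markov's inequality for derivatives then gives
\begin{equation}\label{bez}
|\cB(R,F)|\le2N^2\|R\|_\infty\|F\|_\infty\le4N^{7/2}\|R\|_\infty\|F\|.
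\end{equation}

We will prove two polynomial identities by summing residues. They involve only the moments of $\omega_V$ and $\omega_T$ up to degree $2N$. While proving them, we may therefore replace both measures by interpolatory quadrature rules with these moments. We choose their supports disjoint from each other and from the finitely many other points in question.

Let $\omega$ be one of the two measures, and let the polynomial $A$, of degree at most $n$, be $\omega$-orthogonal to all multiples of $q$ of degree at most $n-2$. Then the rational function
\begin{equation}\label{cauchy}
a(\zeta)=\int\frac{A(t)q(t)}{t-\zeta}\,d\omega(t)
\end{equation}
is $O(\zeta^{M-n})$ at infinity. Moreover,
\begin{equation}\label{move}
\frac{\varphi(\zeta)}{q(\zeta)}\,a(\zeta)=\int\frac{A(t)\varphi(t)}{t-\zeta}\,d\omega(t),\qquad\varphi\in\cN,
\end{equation}
because the difference quotient of $\varphi/q$ has degree at most $n-M-2$.

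\begin{theorem}\label{stable}
Let $N>2M$ be even, and let the first column of \eqref{TH} be divided by $\sqrt2$. Then every cosine sum \eqref{cos} with nonzero coefficients and distinct $\theta_j\in(0,\pi)$ satisfies
\[
\mathfrak a_{1/\sqrt2}(\mb f)\le3N^7.
\]
\end{theorem}

\begin{proof}
Let $\cK_V,\cK_T$ be the reproducing kernels of $\cN$ for $\omega_V,\omega_T$. Fix $x\in[-1,1]$ different from the $x_j$. Form $a_V$ and $a_T$ by \eqref{cauchy} with $A(t)=(t-x)\cK_V(x,t)$ and $A(t)=(t-x)\cK_T(x,t)$, respectively. The reproducing property gives the required orthogonality, and $a_V(x)=a_T(x)=q(x)$.

The component of $q/(\cdot-x_j)$ that is $\omega_V$-orthogonal to $\cN$ is $q'(x_j)\ell_j^V$. Writing $t-x=(t-x_j)-(x-x_j)$, we find
\[
a_V(x_j)=(x-x_j)\,q'(x_j)\,\ell_j^V(x),
\]
and the same holds for $T$.

For $F\in\cF$, the rational function
\[
\frac{F(\zeta)a_V(\zeta)a_T(\zeta)}{q(\zeta)^2(x-\zeta)}
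\]
is $O(\zeta^{-2})$, so its residues sum to zero. The points $x_j$ contribute $\Pi_{1/\sqrt2}F(x)$, and $x$ contributes $-F(x)$. Put $R_x(t)=(t-x)\cK_V(x,t)\cK_T(x,t)$. By \eqref{move}, the residue at an atom $t$ of $\omega_V$ is
\[
\omega_V(\{t\})\,F(t)\int\frac{R_x(t')}{t'-t}\,d\omega_T(t'),
\]
and symmetrically at the atoms of $\omega_T$. Hence
\[
F(x)-\Pi_{1/\sqrt2}F(x)=\cB(R_x,F).
\]
Now $|\cK_T|\le2n$, $\|\cK_V(x,\cdot)\|_\infty\le2n^{3/2}\cK_V(x,x)^{1/2}$ and $\int\cK_V(x,x)\,d\omega_V\le n$. By \eqref{bez}, $\|\Pi_{1/\sqrt2}\|\le1+4N^{13/2}$. Since $N\ge4$, Lemma \ref{lin} gives the assertion.
\end{proof}

\subsection{Exponential instability without rescaling}

We need the orthonormal discrete Chebyshev polynomials $G_k$ on $\nu$ points of unit spacing, placed symmetrically about $0$, see \cite[\S2.8]{Sze}. Let $h_k(\nu)$ be the squared norm of the corresponding monic polynomial. Then
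\begin{equation}\label{gram}
h_k(\nu)=\frac{(k!)^4}{(2k)!\,(2k+1)!}\prod_{i=-k}^k(\nu+i),\qquad G_k\Big(\frac{\nu-1}2\Big)^2=\frac{2k+1}\nu\prod_{i=1}^k\frac{\nu-i}{\nu+i}.
\end{equation}
The squared endpoint value is at least $1/(2\nu)$ if $\nu\ge2k(k+1)$. The recurrence coefficients
\[
\alpha_k^2=\frac{h_k(\nu)}{h_{k-1}(\nu)}=\frac{k^2(\nu^2-k^2)}{4(4k^2-1)}
\]
decrease with $k$. The recurrence at $0$ therefore gives $|G_k(0)|\ge\nu^{-1/2}$ for even $k$.

\begin{theorem}\label{unstable}
There are absolute constants $c,C>0$ with the following property. Let $N\ge8M^2$ be even. Then there is $\theta_*>0$ such that every cosine sum \eqref{cos} with nonzero coefficients and distinct $\theta_j\in(0,\theta_*)$ satisfies
\[
\mathfrak a_1(\mb f)\ge cN^{-2}(9/4)^M-CN^7.
\]
In particular, for $N=8M^2$ the amplification factor of the original algorithm grows exponentially with $M$.
\end{theorem}

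\begin{proof}
1. Let $p_0$ be the projection of $1$ onto $\cN$ in $L^2(\omega_T)$, and let $p_*$ be its coefficient at $T_{n-1}$. Put $\mu=\int p_0\,d\omega_T\in[0,1]$ and $c_j=\int\ell_j^T\,d\omega_T$. For $\varrho=1$, the squared coefficient norm of $\varphi$ is $2\int\varphi^2d\omega_T-(\int\varphi\,d\omega_T)^2$. Minimizing it gives $\ell_j^1=\ell_j^T+c_jp_0/(2-\mu)$.

Let $\beta_j$ be the coefficient of $V_{n-1}$ in $\ell_j^V$. The coefficient of $V_{N-1}$ in $(\Pi_1-\Pi_{1/\sqrt2})F$ is then $p_*I(F)/(8-4\mu)$, where
\[
I(F)=\sum_jF'(x_j)\beta_jc_j.
\]
Lemma \ref{lin} and Theorem \ref{stable} give
\begin{equation}\label{Ibound}
|p_*|\,|I(F)|\le8(\mathfrak a_1+3N^7)\|F\|,\qquad F\in\cF.
\end{equation}

2. Let $A_V$ be the projection of $V_{n-1}$ onto $\cN$ in $L^2(\omega_V)$, and let $A_T=1-p_0$. Form $a_V,a_T$ from these polynomials by \eqref{cauchy}. Then $a_V(x_j)=-q'(x_j)\beta_j$ and $a_T(x_j)=q'(x_j)c_j$. As $A_T$ is orthogonal to all of $\cN$, we even have $a_T=O(\zeta^{M-n-1})$. Hence the residues of $Fa_Va_T/q^2$ sum to zero.

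The points $x_j$ contribute $-I(F)$. At the atoms of $\omega_V$ we apply \eqref{move} with $\varphi=A_V$. At the atoms of $\omega_T$ we apply it with $\varphi=p_0$, together with
\[
\frac{a_V(\zeta)}{q(\zeta)}=\int\frac{A_V(t)}{t-\zeta}\,d\omega_V(t)-\sum_j\frac{\beta_j}{\zeta-x_j}.
\]
This last identity holds because both sides have the same principal parts and vanish at infinity. The result is
\[
I_0(F):=\sum_j\beta_j\int\frac{F(t)}{t-x_j}\,d\omega_T(t)=I(F)+\cB(A_VA_T,F).
\]
Let $\Delta$ be the norm of $I_0$ on $\cF$. We have $\|A_VA_T\|_\infty\le CN^2$. If $p_*\ne0$, then \eqref{bez} and \eqref{Ibound} imply
\begin{equation}\label{Delta}
\Delta\le8(\mathfrak a_1+3N^7)/|p_*|+CN^6.
\end{equation}

3. In the basis $V_k$, the functional $I_0$ on $\cF$ is represented by the vector with entries
\[
r_k=\sum_j\beta_j\int\frac{V_k(t)-V_k(x_j)}{t-x_j}\,d\omega_T(t).
\]
This vector has distance $\Delta$ from $\cV$. We average neighbouring entries, using $V_{-1}=V_0$ and
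\[
V_k+V_{k-1}=2T_k,\qquad\int\frac{T_k(t)-T_k(x)}{t-x}\,d\omega_T(t)=\sum_{i=0}^{k-1}V_i(x).
\]
We obtain a sequence $(E_k)$ in the span of the sequences $(T_k(x_j))_k$ such that
\begin{equation}\label{approx}
|O_k-E_k|\le\Delta\quad(0\le k<N),\qquad O_k=\sum_{i=0}^{k-1}D_i,\qquad D_i=\sum_j\beta_jV_i(x_j).
\end{equation}
Here $(D_i)\in\cV$. Its first $n$ entries form the orthogonal projection of the last unit vector of $\mathbb R^n$ onto the restriction of $\cV$ to these entries. In particular, $|O_k|\le n$ for $k\le n$.

4. Now let all $x_j$ tend to $1$, and put $r=2M-1$. By taking divided differences, we see that $\cV$ tends to the space of even polynomials in $k+\frac12$ of degree less than $r$. Likewise, the span of the $(T_k(x_j))_k$ tends to the even polynomials in $k$ of degree less than $r$. Thus, with $\nu=N$,
\[
D_i\longrightarrow2\sum_{l=0}^{M-1}G_{2l}(i+\tfrac12)\,G_{2l}(n-\tfrac12).
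\]
Consequently, $O_k$ tends to an odd polynomial $O(k)$ of degree $r$. By \eqref{gram}, its leading coefficient is at least $2r^{-1}(2Nh_{r-1}(2n))^{-1/2}$.

Let $\Delta_0=\liminf\Delta$, and suppose that it is finite. By \eqref{approx}, some even polynomial $E$ of degree less than $r$ satisfies $|O-E|\le\Delta_0$ on $0,\ldots,2n-1$. By parity, $|O-E|\le\Delta_0+2n$ on the $3n$ points $-n,\ldots,2n-1$. The polynomial $O-E$ has the same leading coefficient as $O$. Therefore
\[
\sqrt{3n}\,(\Delta_0+2n)\ge\frac2{r\sqrt{2N}}\Big(\frac{h_r(3n)}{h_{r-1}(2n)}\Big)^{1/2}.
\]
From \eqref{gram} we get $h_r(3n)/h_{r-1}(3n)\ge n^2/2$ and $h_{r-1}(3n)/h_{r-1}(2n)\ge(3/2)^{2r-1}$. Hence
\begin{equation}\label{lower}
\Delta_0+2n\ge c\,(9/4)^M/M,
\end{equation}
which is also true if $\Delta_0=\infty$.

5. It remains to bound $p_*$. The map $(b_\ell)\mapsto\sum_{|\ell|<n}b_\ell T_{|\ell|}$ is an isometry from even sequences into $L^2(\omega_T)$. With $\nu=N-1$, the Christoffel--Darboux formula gives
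\[
p_*\longrightarrow-2\sum_{l=0}^{r-1}G_l(0)G_l(n-1)=-\frac{2\alpha_rG_r(n-1)G_{r-1}(0)}{n-1}.
\]
By the estimates following \eqref{gram}, this limit has modulus at least $c/N$. Now \eqref{Delta} and \eqref{lower} give $\liminf\mathfrak a_1\ge c(9/4)^M/(MN)-CN^7$. The theorem follows after decreasing $c$.
\end{proof}

\begin{remark}
Rescaling the column changes each singular value of $\mb M$, and of its Vandermonde factors, by at most a factor $\sqrt2$. Estimates through condition numbers therefore cannot separate Theorems \ref{stable} and \ref{unstable}. The instability concerns many tightly clustered frequencies and does not conflict with the experiments in \cite{DPR}.
\end{remark}

\section{Conclusions}

For $N\ge128M^2$ and Gaussian white noise, the matrix pencil method with a suitable threshold recovers every sum of $M$ undamped exponentials with minimax accuracy, up to a polynomial in $M$ and $\log N$. The nodes themselves need not be recoverable. The proof combines the rational structure behind ESPIRA with two facts. The discarded singular vectors are small wherever $d$ and $\nu$ are small, and random noise prevents $|d|$ from being much smaller than $\tau|\nu|$.

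For the Toeplitz$+$Hankel ESPRIT algorithm with $N/2$ columns, the weight of the first column decides between polynomial and exponential first-order amplification. Dividing that column by $\sqrt2$ costs nothing and leaves the output for exact data unchanged.

We have not determined the best exponents. Theorem \ref{main} concerns the two-sided projection in Algorithm \ref{alg}. The one-sided ESPRIT variant has the same linearization \cite{HS91}, but we have proved no bound at finite noise level for it or for the rescaled cosine algorithm.

\small
\begin{thebibliography}{99}

\bibitem{AB} C.~Aubel and H.~B\"olcskei. Deterministic performance analysis of subspace methods for cisoid parameter estimation. arXiv:1604.07196, 2016.

\bibitem{BGY} D.~Batenkov, G.~Goldman, and Y.~Yomdin. Super-resolution of near-colliding point sources. \emph{Inf. Inference}, 10(2):515--572, 2021.

\bibitem{CCSW} D.~Cai, X.~Chen, X.~Shao, and Y.~Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977, 2026.

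\bibitem{CKPS} X.~Chen, D.M.~Kane, E.~Price, and Z.~Song. Fourier-sparse interpolation without a frequency gap. arXiv:1609.01361, 2016.

\bibitem{CL} A.~Cuyt and W.-s.~Lee. Reduced matrix pencils for trigonometric, hyperbolic and sinc spectral estimation. arXiv:2611.36096, 2026.

\bibitem{DPP} N.~Derevianko, G.~Plonka, and M.~Petz. From ESPRIT to ESPIRA: Estimation of signal parameters by iterative rational approximation. arXiv:2106.15140, 2021.

\bibitem{DPR} N.~Derevianko, G.~Plonka, and R.~Razavi. ESPRIT versus ESPIRA for reconstruction of short cosine sums and its application. arXiv:2204.03312, 2022.

\bibitem{DELZ} Z.~Ding, E.N.~Epperly, L.~Lin, and R.~Zhang. The ESPRIT algorithm under high noise: Optimal error scaling and noisy super-resolution. arXiv:2404.03885, 2024.

\bibitem{Gar} J.B.~Garnett. \emph{Bounded Analytic Functions}. Academic Press, New York, 1981.

\bibitem{HJNO} Z.~Harchaoui, A.~Juditsky, A.~Nemirovski, and D.~Ostrovsky. Adaptive recovery of signals by convex optimization. In \emph{Proc. COLT}, 2015.

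\bibitem{HS90} Y.~Hua and T.K.~Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 38:814--824, 1990.

\bibitem{HS91} Y.~Hua and T.K.~Sarkar. On SVD for estimating generalized eigenvalues of singular matrix pencil in noise. \emph{IEEE Trans. Signal Process.}, 39:892--900, 1991.

\bibitem{HL} W.~Huang and P.~Liu. Stability analysis of single- and multi-snapshot ESPRIT. arXiv:2611.13633, 2026.

\bibitem{JP} J.-N.~Juang and R.S.~Pappa. An eigensystem realization algorithm for modal parameter identification and model reduction. \emph{J. Guid. Control Dyn.}, 8:620--627, 1985.

\bibitem{KDB} R.~Katz, N.~Diab, and D.~Batenkov. On the accuracy of Prony's method for recovery of exponential sums with closely spaced exponents. \emph{Appl. Comput. Harmon. Anal.}, 73, 2024.

\bibitem{LSV} M.~Lachance, E.B.~Saff, and R.S.~Varga. Inequalities for polynomials with a prescribed zero. \emph{Math. Z.}, 168:105--116, 1979.

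\bibitem{LLM} J.~Li, A.~Liu, and A.~Moitra. Robust model selection and nearly-proper learning for GMMs. arXiv:2106.02774, 2021.

\bibitem{LLF} W.~Li, W.~Liao, and A.~Fannjiang. Super-resolution limit of the ESPRIT algorithm. \emph{IEEE Trans. Inform. Theory}, 66(7):4593--4608, 2020.

\bibitem{Moi} A.~Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In \emph{Proc. STOC}, 2015.

\bibitem{Ost} D.M.~Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.

\bibitem{RK} R.~Roy and T.~Kailath. ESPRIT---estimation of signal parameters via rotational invariance techniques. \emph{IEEE Trans. Acoust. Speech Signal Process.}, 37:984--995, 1989.

\bibitem{SW} B.~Simon and T.~Wolff. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. \emph{Comm. Pure Appl. Math.}, 39:75--90, 1986.

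\bibitem{Sze} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. Amer. Math. Soc., Providence, 1975.

\bibitem{TBR} G.~Tang, B.N.~Bhaskar, and B.~Recht. Near minimax line spectral estimation. \emph{IEEE Trans. Inform. Theory}, 61(1):499--512, 2015.

\bibitem{Tur} P.~Tur\'an. \emph{On a New Method of Analysis and its Applications}. Wiley, New York, 1984.

\end{thebibliography}
\end{document}
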